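\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Cc}{C_{\mathrm{coef}}}
\newcommand{\Cl}{C_{\mathrm{Lip}}}
\newcommand{\Cu}{C_{\mathrm{up}}}
\newcommand{\Gmin}{G_{\min}}
\newcommand{\Gmax}{G_{\max}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\title{A Short Proof of the Error Bounds for Randomized Optimal Switching and Its Mirror Descent Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

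\begin{document}
\maketitle

\begin{abstract}
We consider optimal switching of a diffusion and its randomized version, in which the regime jumps with controlled intensities and a KL penalty is charged at temperature $\lambda$. The main theorem of a recent paper of Dong bounds the gap between the two value functions by $O(\lambda\log\frac1\lambda)$. We give a short, self-contained proof of a slightly stronger inequality. The maximum principle bounds the nonlinear term of the HJB system by an affine function of the maximal gradient, and interpolation then bounds both quantities. One application of It\^o's formula gives the two sides of the error estimate. The system is never differentiated, and neither viscosity solutions nor any regularity of the classical value function is needed. The same identity shows that the order is sharp whenever switching is of any benefit. We also recover the convergence estimates for the mirror descent flow, and obtain the rate $O(\frac{\log s}{s})$ for the schedule $\frac1{1+s}$.
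\end{abstract}

\section{Introduction}
In an optimal switching problem, a controller moves a diffusion between finitely many regimes and pays a fixed price for each move. Such problems model, for instance, the opening and closing of a production facility; see \cite[Chapter 5]{Pham}. The value function $V^*$ solves a system of variational inequalities, and optimal controls switch at hitting times. For reinforcement learning it is convenient to let switches occur at random, with controlled intensities, and to penalize the intensities by an entropy of weight $\lambda$. The new value function $V^\lambda$ solves a semilinear elliptic system. The subject of this paper is the size of $V^\lambda-V^*$.

\subsection{Literature Review}
Entropy-regularized control in continuous time was formulated by Wang, Zariphopoulou, and Zhou \cite{WZZ}. It was carried over to stopping by Dong \cite{Dong24}, and to switching by Dai, Dong, and Li \cite{DDL} and by Huang et al.\ \cite{HLYZ}.

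The estimate $V^\lambda-V^*=O(\lambda\log\frac1\lambda)$ is due to Dong \cite[Theorem 3.3]{Dong26}, whose proof is the only one we know in this setting. That proof has three stages. A gradient bound uniform in $\lambda$ is derived from a boundary barrier and a weighted Bernstein computation on the differentiated system. The maximum principle, applied to $V^\lambda_i-V^\lambda_j$, then bounds the violation of the obstacle constraint. Finally, a multiple of $V^\lambda$ is compared with $V^*$, using the variational inequalities, the smoothness of $V^*$ in the continuation regions, and an argument on cycles of regimes. The comparison theorem of Ishii and Koike \cite{IK} for viscosity solutions of systems is used at several points.

The HJB system for $V^\lambda$ is also an exponential penalization of the variational inequalities. Penalized switching systems go back to Evans and Friedman \cite{EF}; see also Lenhart and Belbas \cite{LB}, and Reisinger and Zhang \cite{RZ} for error estimates. For two regimes that share the Laplacian, Aleksanyan \cite[Lemma 1]{Alek} bounds the penalty at its extremal point and then applies $W^{2,p}$ estimates. No gradient term appears in that case.

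The mirror descent flow of \cite{Dong26} adapts the work of Kerimkulov et al.\ \cite{KLSSZ} and of Sethi, \v Si\v ska, and Zhang \cite{SSZ}. Flows of this kind are known to pass through minimizers of regularized problems. See Alvarez, Bolte, and Brahic \cite{ABB} for convex programming, M\"uller and Cayci \cite{MC} for finite Markov decision processes, and Bai et al.\ \cite{BCRW} for drift control on path space.

\subsection{Our Contribution}
We prove \cite[Theorem 3.3]{Dong26} without using any lemma of that paper. The tools we quote are textbook results, listed in Appendix \ref{app}, and the only PDE results among them concern a single linear equation. There are two simplifications.

First, the gradient bound needs no separate proof. We apply the maximum principle to $V^\lambda_i-V^\lambda_j$, as in \cite{Alek,Dong26}, but we do so \emph{before} any uniform gradient bound is known. This shows that the nonlinear term is no larger than a first-order term. Such a term is absorbed by the usual interpolation inequality, so the barrier and the Bernstein computation disappear.

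Second, we compare $V^\lambda$ directly with the costs of classical controls, in the manner of a verification theorem. One identity gives both inequalities, and nothing about $V^*$ is used beyond its definition.

Two further results come at little cost. The order $\lambda\log\frac1\lambda$ is sharp, as expected in \cite{Dong26}. Also, the principle of \cite{ABB,MC} reduces the error of the mirror descent flow to the regularization error at an effective temperature. The proof of the main theorem does not depend on either result.

Section \ref{sec:setup} describes the two control problems. Section \ref{sec:diff} states the main theorem, and Section \ref{sec:flow} treats the flow. All proofs are in Section \ref{sec:proofs}; the main theorem takes Sections \ref{pf:hjb}--\ref{pf:main}.

\medskip\noindent
{\bf Notations.} The set $\cO\subset\mathbb R^d$ is a smooth bounded domain, and $\mathbb I_m=\{1,\dots,m\}$ with $m\ge2$. We write $\|\cdot\|_\infty$ for the supremum norm on $\cO$. We fix $p\in(d+1,\infty)$ and put $\cW=(W^{2,p}(\cO)\cap W^{1,p}_0(\cO))^m$. Inequalities between $\mathbb R^m$-valued functions hold in each component and at each point. The constant $C$ may change between lines but never depends on a temperature or on the flow time. Finally, $\omega(\lambda)=\lambda\log(2+\frac1\lambda)$, an increasing function of $\lambda>0$.

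\section{Problem Setup}\label{sec:setup}
We recall the two problems studied in \cite{Dong26}. In both, the state follows
\begin{equation}\label{sde}
dX_t=b_{I_t}(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\cO,
\end{equation}
until its exit time $\tau_\cO$ from $\cO$. Here $W$ is a $d$-dimensional Brownian motion and $I_t\in\mathbb I_m$ is the current regime. The problems differ in how $I$ is chosen.

\subsection{The Classical Problem}
A control $\xi=(\tau_k,\iota_k)_{k\ge0}$ starting in regime $i$ consists of stopping times $0=\tau_0\le\tau_1\le\cdots\le\infty$ of the Brownian filtration and $\mathcal F_{\tau_k}$-measurable regimes $\iota_k$, with $\iota_0=i$. An immediate switch corresponds to $\tau_1=0$. The control is admissible, written $\xi\in\mathcal A$, if $\tau_k\to\infty$ almost surely. We set $I_t=\iota_k$ on $[\tau_k,\tau_{k+1})$ and
\[
J=\int_0^{\tau_\cO}e^{-rt}L_{I_t}(X_t)\,dt+\sum_{k\ge1}e^{-r\tau_k}G_{\iota_{k-1}\iota_k}1_{\{\tau_k\le\tau_\cO\}},
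\qquad V^*_i(x)=\inf_{\xi\in\mathcal A}\E^\xi_{i,x}[J].
\]
The following conditions are in force throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The functions $b_i$, $\sigma$ and $L_i\ge0$ are $C^1$ on $\mathbb R^d$. On $\cO$, they and their first derivatives are bounded by $\Cc$.
\item On $\cO$ we have $\sigma\sigma^T\ge\sigma_0\,\mathrm{Id}$ for some $\sigma_0>0$.
\item $G_{ii}=0$, $G_{ij}>0$ for $i\ne j$, and $G_{ik}\le G_{ij}+G_{jk}$ for all $i,j,k$.
\item $r>0$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{Dong26}, except that the triangle inequality need not be strict. Let $\Gmin$ and $\Gmax$ be the least and the greatest of the $G_{ij}$ with $i\neq j$, and put
\[
\cL_i\varphi=\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2\varphi)+b_i\cdot\nabla\varphi .
\]

\subsection{The Randomized Problem}
A policy $\pi\in\mathcal A^r$ is a family $(\pi^{ij})_{i\ne j}$ of bounded non-negative Borel functions. Under $\pi$, the regime jumps from $i$ to $j$ with intensity $\pi^{ij}(X_t)$. With $D(y|z)=y\log\frac yz+z-y\ge0$, define
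\[
H(\pi|\rho)_i=\sum_{j\ne i}D(\pi^{ij}|\rho^{ij}),\qquad
(\cR^\pi f)_i(x)=\E^\pi_{i,x}\int_0^{\tau_\cO}e^{-rt}f_{I_t}(X_t)\,dt .
\]
The regularized cost of $\pi$ is $V^{\pi,\lambda}=\E^\pi[J]+\lambda\cR^\pi H(\pi|1)$, and the value function is $V^\lambda=\inf_{\pi\in\mathcal A^r}V^{\pi,\lambda}$. Replacing the jumps by their compensators gives
\begin{equation}\label{cost}
V^{\pi,\lambda}=\cR^\pi\big(c^\pi+\lambda H(\pi|1)\big),\qquad c^\pi_i:=L_i+\sum_{j\ne i}\pi^{ij}G_{ij}.
\end{equation}
The associated HJB system is
\begin{equation}\label{hjb}
(r-\cL_i)u_i=F_i(u):=L_i+\lambda\sum_{j\ne i}\Big(1-e^{(u_i-u_j-G_{ij})/\lambda}\Big)\ \text{ in }\cO,
\qquad u_i=0\ \text{ on }\partial\cO .
\end{equation}
The next statement is essentially \cite[Theorem 2.1]{Dong26}. We include a proof by standard arguments.

\begin{theorem}\label{thm:hjb}
For every $\lambda>0$, $V^\lambda$ is the only solution of \eqref{hjb} with components in $C^2(\cO)\cap C(\bar\cO)$. It belongs to $\cW$, and
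\begin{equation}\label{sup}
0\le V^\lambda_i\le\frac{\Cc+(m-1)\min(\lambda,\Gmax)}{r}.
\end{equation}
The policy $\bar\pi^{ij}=\exp\big((V^\lambda_i-V^\lambda_j-G_{ij})/\lambda\big)$ is optimal.
\end{theorem}

\section{The Gap between $V^\lambda$ and $V^*$}\label{sec:diff}
The error bound rests on one lemma, which controls the gradient and the violation of the obstacle constraint together.

\begin{lemma}\label{lem:key}
The number $N:=\sup_{\lambda>0}\max_i\|\nabla V^\lambda_i\|_\infty$ is finite. With $K:=\Cc(1+2N)$, for all $\lambda>0$ and $i\ne j$,
\begin{equation}\label{obst}
V^\lambda_i-V^\lambda_j-G_{ij}\le\eta_\lambda:=\lambda\log\Big(1+\frac K\lambda\Big).
\end{equation}
\end{lemma}

The main theorem of \cite{Dong26} is expressed through a uniform bound $\Cl$ for the gradients and the derived constants
\[
\Cu=2\Cc(1+\Cl),\qquad \kappa(\lambda)=\min_{i\ne j}\frac{G_{ij}}{G_{ij}+\lambda\log(\Cu/\lambda)} .
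\]
We take $\Cl$ to be any number not less than $N+\Gmax/(2\Cc)$. If one only considers $\lambda\le\Cc$, then every $\Cl\ge N$ is allowed.

\begin{theorem}\label{thm:main}
For every $\lambda>0$ and $i\in\mathbb I_m$,
\begin{equation}\label{main}
V^*_i\le V^\lambda_i\le\Big(1+\frac{\eta_\lambda}{\Gmin}\Big)V^*_i+\frac{(m-1)\lambda}{r}.
\end{equation}
Moreover, for $0<\lambda\le\Cu$,
\begin{equation}\label{dong}
\kappa(\lambda)V^\lambda_i-\frac{(1-\kappa(\lambda))\Cc+(m-1)\lambda}{r}\le V^*_i\le V^\lambda_i .
\end{equation}
\end{theorem}

Inequality \eqref{dong} is \cite[Theorem 3.3]{Dong26}. The condition $\lambda\le\Cu$, which makes $\kappa(\lambda)\in(0,1]$, is implicit there. Some such condition is needed: if all switching costs are equal, $\kappa(\lambda)$ and the left side of \eqref{dong} tend to $+\infty$ as $\lambda$ increases to a certain value above $\Cu$. The form \eqref{main} has no restriction. Since $V^*_i\le\Cc/r$, it gives
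\begin{equation}\label{rate}
0\le V^\lambda_i-V^*_i\le C\omega(\lambda)\qquad\text{for all }\lambda>0,
\end{equation}
which is the rate $O(\lambda\log\frac1\lambda)$ as $\lambda\to0$.

Lemma \ref{lem:key} also avoids a difficulty in the proof of \cite[Lemma 3.1]{Dong26}. The weight $e^{\delta x_1}$ used there produces the zero-order term $-2a^{11}\delta^2$, which is printed as $-2a^{11}\delta$. With the correct power, a large $\delta$ does not give the sign needed for comparison. By Lemma \ref{lem:key}, the gradient bound is nevertheless true.

The logarithm in \eqref{rate} can be removed only if it is always optimal not to switch.

\begin{proposition}\label{prop:sharp}
Let $U_i(x)$ be the expected cost of staying in regime $i$ forever, and let $\gamma=\sup_{i,x}(U_i-V^*_i)(x)$. If $\gamma=0$, then $V^\lambda_i-V^*_i\le(m-1)\lambda/r$. If $\gamma>0$, then for all small $\lambda$,
\[
\max_i\|V^\lambda_i-V^*_i\|_\infty\ge\lambda\log\frac{r\gamma}{2(m-1)\lambda}.
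\]
\end{proposition}

For example, $\gamma>0$ when $L_1\equiv1$, $L_2\equiv0$ and $G_{12}<\|U_1\|_\infty$.

\section{Mirror Descent Flow}\label{sec:flow}
We now apply Theorem \ref{thm:main} to the policy dynamics of \cite{Dong26}. Let $\bl\in C^1([0,\infty),(0,\infty))$ be non-increasing, and let $Z_0\in\cZ:=C_b(\cO)^{m(m-1)}$. The flow is
\begin{equation}\label{flow}
\partial_sZ^{ij}_s=v_{s,i}-v_{s,j}-G_{ij}-\bl_sZ^{ij}_s,\qquad
\pi^{ij}_s:=e^{Z^{ij}_s},\qquad v_s:=V^{\pi_s,\bl_s}.
\end{equation}
Its well-posedness is \cite[Lemma 4.2]{Dong26}. Our proof needs neither a truncation of the vector field nor a performance difference lemma.

\begin{lemma}\label{lem:flow}
Equation \eqref{flow} has a unique solution $Z\in C^1([0,\infty),\cZ)$ starting at $Z_0$, and $\partial_sv_s\le0$.
\end{lemma}

The schedule enters the estimates through
\[
\Lambda_s=\exp\int_0^s\bl_u\,du,\qquad T_s=\int_0^s\Lambda_u\,du,\qquad \mu_s=\frac{\Lambda_s}{T_s}.
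\]

\begin{theorem}\label{thm:flow}
For all $s>0$, $\lambda>0$ and $\rho\in\mathcal A^r$,
\begin{equation}\label{flow1}
v_s-V^{\rho,\lambda}\le\frac1{T_s}\cR^\rho H(\rho|\pi_0)+\frac{\int_0^s\Lambda_u(\bl_u-\lambda)\,du}{T_s}\,\cR^\rho H(\rho|1).
\end{equation}
Moreover, with a constant $C$ that depends on $Z_0$ but not on the schedule,
\begin{equation}\label{flow2}
0\le v_s-V^*\le C\omega(\mu_s).
\end{equation}
\end{theorem}

The case $\rho=\bar\pi$ of \eqref{flow1} is \cite[Theorem 4.3]{Dong26}. The number $\mu_s$ is an effective temperature: the proof shows that if $Z_0=0$, then $\pi_s$ is exactly optimal at temperature $\mu_s$. This is the analogue for switching of the correspondence in \cite{MC}.

\begin{corollary}\label{cor}
We have
\[
0\le v_s-V^*\le
\begin{cases}
C\omega(\lambda)\big(1+(e^{\lambda s}-1)^{-1}\big)&\text{if }\bl_s\equiv\lambda,\ s>0,\\[2pt]
Cs^{-1/2}\log s&\text{if }\bl_s=(1+s)^{-1/2},\ s\ge2,\\[2pt]
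Cs^{-1}\log s&\text{if }\bl_s=(1+s)^{-1},\ s\ge2.
\end{cases}
\]
\end{corollary}

The first two lines recover the rates of \cite{Dong26}. The third shows that faster cooling gives a better bound.

\section{Proofs of the Main Results}\label{sec:proofs}
For $\pi\in\mathcal A^r$, put $(\cM^\pi u)_i=(r-\cL_i)u_i+\sum_{j\ne i}\pi^{ij}(u_i-u_j)$. It\^o's formula for $e^{-rt}u_{I_t}(X_t)$ gives Dynkin's formula
\begin{equation}\label{dynkin}
u=\cR^\pi\cM^\pi u
\end{equation}
whenever the $u_i\in C^2(\cO)\cap C(\bar\cO)$ vanish on $\partial\cO$ and $\cM^\pi u$ is bounded. We also note that, by the definition of $D$,
\begin{equation}\label{fenchel}
yz+1-e^z=D(y|1)-D(y|e^z),\qquad y\ge0,\ z\in\mathbb R .
\end{equation}

\subsection{Proof of Theorem \ref{thm:hjb}}\label{pf:hjb}
By Theorem \ref{thm:lin}, the map $\Phi(u)_i=(r-\cL_i)^{-1}F_i(u)$ is continuous and compact on $C(\bar\cO)^m$. Suppose that $u=\theta\Phi(u)$ with $\theta\in[0,1]$. Then $u\in\cW$, so $F_i(u)$ is $C^1$ and $u_i\in C^2(\cO)$.

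Consider the extrema of $u_i(x)$ over all pairs $(i,x)$. At a negative minimum we would have $(r-\cL_i)u_i<0\le\theta F_i(u)$, which is impossible. At a positive maximum,
\[
ru_i\le\theta F_i(u)\le\Cc+(m-1)\lambda\big(1-e^{-\Gmax/\lambda}\big).
\]
Hence $u$ obeys the bounds in \eqref{sup}. Theorem \ref{thm:fix} now gives a fixed point of $\Phi$, which is a classical solution of \eqref{hjb} in $\cW$ with these bounds.

Let $u$ be any classical solution, and put $\bar\pi^{ij}=e^{(u_i-u_j-G_{ij})/\lambda}$. By \eqref{hjb} and \eqref{fenchel}, every $\pi\in\mathcal A^r$ satisfies $\cM^\pi u=c^\pi+\lambda H(\pi|1)-\lambda H(\pi|\bar\pi)$. Applying $\cR^\pi$ gives $u\le V^{\pi,\lambda}$, with equality for $\pi=\bar\pi$. Thus $u=V^\lambda$ and $\bar\pi$ is optimal. \qed

\subsection{Proof of Lemma \ref{lem:key}}
Fix $\lambda$, and write $V=V^\lambda$ and $N_\lambda=\max_i\|\nabla V_i\|_\infty$. This number is finite because $V\in\cW$. Put $q_{ij}=e^{(V_i-V_j-G_{ij})/\lambda}$ for all $i,j$. Then $q_{jj}=1$, and the triangle inequality for $G$ says that $q_{ik}\ge q_{ij}q_{jk}$.

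Let $x$ maximize $V_i-V_j$, and hence $q_{ij}$, over $\bar\cO$. If $q_{ij}(x)>1$, then $x\in\cO$, so $\nabla V_i=\nabla V_j$ and $\nabla^2V_i\le\nabla^2V_j$ at $x$. Subtracting the $i$-th and $j$-th equations of \eqref{hjb}, we find at this point
\begin{align*}
\lambda(q_{ij}-1)&\le\lambda(q_{ij}-1)\sum_{k=1}^mq_{jk}\le\lambda\sum_{k=1}^m(q_{ik}-q_{jk})\\
&=\cL_iV_i-\cL_jV_j+L_i-L_j-r(V_i-V_j)\le(b_i-b_j)\cdot\nabla V_i+L_i .
\end{align*}
Whether or not $q_{ij}(x)>1$, it follows that
\begin{equation}\label{penalty}
\lambda(q_{ij}-1)\le\Cc(1+2N_\lambda)\quad\text{on }\bar\cO .
\end{equation}
In the other direction, $\lambda(q_{ij}-1)\ge V_i-V_j-G_{ij}\ge-C$ by \eqref{sup}. Therefore $\|F_i(V)\|_\infty\le C(1+N_\lambda)$. The interpolation inequality \eqref{interp} and the bound \eqref{sup} now give
\[
N_\lambda\le\varepsilon C(1+N_\lambda)+C_\varepsilon C\qquad\text{for every }\varepsilon>0 .
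\]
Choosing $\varepsilon C=\frac12$ bounds $N_\lambda$ independently of $\lambda$. So $N<\infty$, and \eqref{penalty} gives $q_{ij}\le1+K/\lambda$, which is \eqref{obst}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Write $V=V^\lambda$ and $f_i=(r-\cL_i)V_i=L_i+\lambda\sum_{j\ne i}(1-\bar\pi^{ij})$. For a classical control, It\^o's formula between consecutive switching times gives, for each $n\geq1$,
\begin{equation}\label{ito}
\begin{split}
V_i(x)=\E\bigg[&\int_0^{\tau_n\wedge\tau_\cO}e^{-rt}f_{I_t}(X_t)\,dt
+\sum_{k=1}^ne^{-r\tau_k}(V_{\iota_{k-1}}-V_{\iota_k})(X_{\tau_k})1_{\{\tau_k<\tau_\cO\}}\\
&+e^{-r\tau_n}V_{\iota_n}(X_{\tau_n})1_{\{\tau_n<\tau_\cO\}}\bigg].
\end{split}
\end{equation}
This involves only the first $n$ switches, so it does not require admissibility.

\smallskip
{\it Step 1: the upper bound in \eqref{main}.} For all regimes $j,l$, we have $f_j\le L_j+(m-1)\lambda$ and, by Lemma \ref{lem:key}, $V_j-V_l\le(1+\eta_\lambda/\Gmin)G_{jl}$. For $\xi\in\mathcal A$, the expectation of the last term in \eqref{ito} tends to zero as $n\to\infty$. Hence
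\[
V_i(x)\le\Big(1+\frac{\eta_\lambda}{\Gmin}\Big)\E^\xi_{i,x}[J]+\frac{(m-1)\lambda}r ,
\]
and we take the infimum over $\xi$.

\smallskip
{\it Step 2: the lower bound in \eqref{main}.} Switch as soon as an optimal intensity reaches $1$. That is, let $\tau_{k+1}$ be the first $t\in[\tau_k,\tau_\cO)$ such that $\bar\pi^{\iota_kj}(X_t)\ge1$ for some $j\ne\iota_k$, and let $\iota_{k+1}$ be the least such $j$. If there is no such $t$, put $\tau_{k+1}=\infty$ and $\iota_{k+1}=\iota_k$.

Between switches we have $f_{I_t}\ge L_{I_t}$, and at the $k$-th switch $V_{\iota_{k-1}}-V_{\iota_k}\ge G_{\iota_{k-1}\iota_k}$. Since $V\ge0$, \eqref{ito} yields
\[
V_i(x)\ge\E\bigg[\int_0^{\tau_n\wedge\tau_\cO}e^{-rt}L_{I_t}(X_t)\,dt+\sum_{k=1}^ne^{-r\tau_k}G_{\iota_{k-1}\iota_k}\bigg].
\]
In particular $\Gmin\E\sum_{k\ge1}e^{-r\tau_k}\le V_i(x)$, so $\tau_k\to\infty$ almost surely and the control is admissible. Letting $n\to\infty$ gives $V_i(x)\ge\E[J]\ge V^*_i(x)$.

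\smallskip
{\it Step 3: the form \eqref{dong}.} As $0<\kappa(\lambda)\le1$, it is enough to show $\kappa(\lambda)V_i\le V^*_i+(m-1)\lambda/r$. If $\lambda\le\Cu-K$, then $\kappa(\lambda)(1+\eta_\lambda/\Gmin)\le1$, and we multiply \eqref{main} by $\kappa(\lambda)$. Since
\[
\Cu-K=\Cc+2\Cc(\Cl-N),
\]
this covers $\lambda\le\Cc$ for every $\Cl\ge N$. In the remaining case our choice of $\Cl$ gives $\lambda>\Cc+\Gmax$, and then $V_i\le(m-1)\lambda/r$ by \eqref{sup}. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
For the control that never switches, \eqref{ito} reads
\[
U_i(x)-V^\lambda_i(x)=\E\int_0^{\tau_\cO}e^{-rt}\sum_{j\ne i}\lambda\big(\bar\pi^{ij}(X_t)-1\big)\,dt .
\]
The right side is at least $-(m-1)\lambda/r$, which settles the case $\gamma=0$. If $\gamma>0$ and $\lambda$ is small, then by \eqref{rate} the left side exceeds $\gamma/2$ at some $(i,x)$. Hence $\lambda\bar\pi^{ij}(y)\ge r\gamma/(2(m-1))$ for some $j\ne i$ and $y\in\cO$. An immediate switch shows that $V^*_i\le G_{ij}+V^*_j\le G_{ij}+V^\lambda_j$. Therefore
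\[
(V^\lambda_i-V^*_i)(y)\ge(V^\lambda_i-V^\lambda_j)(y)-G_{ij}=\lambda\log\bar\pi^{ij}(y),
\]
and the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:flow}}
Let $Z\in\cZ$ and $\pi=e^Z$. By Theorem \ref{thm:lin}, $\cM^\pi:\cW\to L^p(\cO)^m$ is a compact perturbation of an isomorphism. By Theorem \ref{thm:kry}, \eqref{dynkin} holds for all $u\in\cW$. So $\cM^\pi$ is injective, and hence invertible by the Fredholm alternative. From \eqref{cost} we see that $V^{\pi,\lambda}$ is the solution in $\cW$ of
\begin{equation}\label{eval}
\cM^\pi V^{\pi,\lambda}=c^\pi+\lambda H(\pi|1).
\end{equation}
The operator and the right side depend smoothly on $(Z,\lambda)$, and hence so does $V^{\pi,\lambda}\in\cW$. Thus \eqref{flow} is an ODE in $\cZ$ with a $C^1$ vector field, and it has a unique maximal solution.

Differentiating \eqref{eval} along this solution and using \eqref{flow}, we get
\[
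(\cM^{\pi_s}\partial_sv_s)_i=-\sum_{j\ne i}\pi^{ij}_s(\partial_sZ^{ij}_s)^2+(\partial_s\bl_s)H(\pi_s|1)_i\le0 .
\]
By \eqref{dynkin}, $\partial_sv_s\le0$. Consequently $0\le v_s\le v_0$, and
\[
\|\partial_sZ_s\|_\infty\le\|v_0\|_\infty+\Gmax+\bl_0\|Z_s\|_\infty .
\]
By Gronwall's lemma, $Z$ is Lipschitz in $s$ on bounded intervals. It therefore has a limit at any finite endpoint and can be continued, so the solution is global. \qed

\subsection{Proof of Theorem \ref{thm:flow}}
Fix $\rho\in\mathcal A^r$. By \eqref{eval} and \eqref{flow},
\begin{align*}
(\cM^\rho v_s-c^\rho)_i&=\sum_{j\ne i}\Big[(\rho^{ij}-\pi^{ij}_s)(\partial_sZ^{ij}_s+\bl_sZ^{ij}_s)+\bl_sD(\pi^{ij}_s|1)\Big]\\
&=(\partial_s+\bl_s)\sum_{j\ne i}\big(\rho^{ij}Z^{ij}_s+1-\pi^{ij}_s\big).
\end{align*}
By \eqref{fenchel}, the last sum equals $H(\rho|1)_i-H(\rho|\pi_s)_i$. Multiply by $\Lambda_s$, integrate in $s$, and apply $\cR^\rho$. For the average $\bar v_s=T_s^{-1}\int_0^s\Lambda_uv_u\,du$, this gives
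\begin{equation}\label{avg}
\bar v_s=V^{\rho,\mu_s}-\mu_s\cR^\rho H(\rho|\pi_s)+\frac1{T_s}\cR^\rho\big(H(\rho|\pi_0)-H(\rho|1)\big).
\end{equation}
If $Z_0=0$, the last term vanishes, and we read off $\bar v_s=V^{\pi_s,\mu_s}=V^{\mu_s}$.

For general $Z_0$, Lemma \ref{lem:flow} gives $v_s\le\bar v_s$. Drop the non-positive term $-\mu_s\cR^\rho H(\rho|\pi_s)$ from \eqref{avg}. Then \eqref{flow1} follows from
\[
V^{\rho,\mu_s}=V^{\rho,\lambda}+(\mu_s-\lambda)\cR^\rho H(\rho|1),\qquad
\mu_s-\frac1{T_s}=\frac1{T_s}\int_0^s\Lambda_u\bl_u\,du .
\]

Now let $\rho$ be the optimal policy at temperature $\mu_s$. By \eqref{fenchel} and $\Gmin>0$,
\[
H(\rho|\pi_0)_i-H(\rho|1)_i=\sum_{j\ne i}\big(\pi_0^{ij}-1-\rho^{ij}Z^{ij}_0\big)\le C(1+c^\rho_i).
\]
Also $\cR^\rho c^\rho\le V^{\mu_s}\le C$ by \eqref{cost} and \eqref{sup}. Thus \eqref{avg} yields $v_s\le V^{\mu_s}+C/T_s$. Since $1/T_s\le\mu_s$, the upper bound in \eqref{flow2} follows from \eqref{rate}. The lower bound holds because $v_s\ge V^{\bl_s}\ge V^*$. \qed

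\subsection{Proof of Corollary \ref{cor}}
By \eqref{flow2}, we only have to estimate $\mu_s$. If $\bl_s\equiv\lambda$, then $\mu_s=\lambda(1+(e^{\lambda s}-1)^{-1})\ge\lambda$, so $\omega(\mu_s)\le(\mu_s/\lambda)\,\omega(\lambda)$. If $\bl_s=(1+s)^{-1/2}$, then
\[
\frac1{\mu_s}\ge\int_{s-\sqrt s}^se^{-2(\sqrt{1+s}-\sqrt{1+u})}\,du\ge e^{-2}\sqrt s .
\]
If $\bl_s=(1+s)^{-1}$, then $\mu_s=(1+s)/(s+s^2/2)\le2/s$. \qed

\appendix
\section{Standard Tools}\label{app}
We state the textbook results used above. Assumption \ref{ass} is in force, and no temperature appears in any of them.

\begin{theorem}[{\cite[Theorems 7.26, 9.15, 9.19 and Lemma 9.17]{GT}}]\label{thm:lin}
The embedding $W^{2,p}(\cO)\subset C^1(\bar\cO)$ is compact. Each $r-\cL_i$ is an isomorphism from $W^{2,p}(\cO)\cap W^{1,p}_0(\cO)$ onto $L^p(\cO)$. If $\varphi$ lies in the former space and $(r-\cL_i)\varphi\in C^1(\cO)$, then $\varphi\in C^2(\cO)$.
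\end{theorem}

By compactness of the embedding (Ehrling's lemma), for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $\|\nabla\varphi\|_\infty\le\varepsilon\|\varphi\|_{W^{2,p}}+C_\varepsilon\|\varphi\|_\infty$. Combining this with the isomorphism and renaming $\varepsilon$, we obtain
\begin{equation}\label{interp}
\|\nabla\varphi\|_\infty\le\varepsilon\|(r-\cL_i)\varphi\|_\infty+C_\varepsilon\|\varphi\|_\infty,
\qquad\varphi\in W^{2,p}(\cO)\cap W^{1,p}_0(\cO).
\end{equation}

\begin{theorem}[{Leray--Schauder, \cite[Theorem 11.3]{GT}}]\label{thm:fix}
Let $\Phi$ be a continuous map of a Banach space into itself that sends bounded sets to relatively compact sets. If the solutions of $u=\theta\Phi(u)$, $\theta\in[0,1]$, form a bounded set, then $\Phi$ has a fixed point.
\end{theorem}

The last result is needed only for the flow.

\begin{theorem}[{It\^o--Krylov, \cite[Sections 2.2 and 2.10]{Kry}}]\label{thm:kry}
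Let $X$ satisfy \eqref{sde} with $I$ progressively measurable. Then $\E\int_0^{\tau_\cO}e^{-rt}|g(X_t)|\,dt\le C\|g\|_{L^p(\cO)}$ for every Borel function $g$. Moreover, It\^o's formula holds for $\varphi(X_{t\wedge\tau_\cO})$ whenever $\varphi\in W^{2,p}(\cO)$.
\end{theorem}

\end{document}
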